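\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tu}{\widetilde{u}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Acceleration for Convex Finite-Sum Compositions\\ and the $n^{4/5}\kappa^{2/5}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of $n$ smooth convex functions with condition number $\kappa$ can be minimized with $\widetilde O(n+\sqrt{n\kappa})$ component evaluations. This paper asks what happens when the average is placed inside another function. We consider objectives $F(\frac1n\sum_jG_j(x))+h(x)$ that are convex by the usual composition rule. Let $\kappa_F$ and $\kappa_G$ be the condition numbers contributed by the curvature of the outer and the inner level.

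We prove that the randomized complexity, counted in evaluations of the maps $G_j$ and their Jacobians, is
\[
n+\sqrt{n\kappa_G}+\min\big\{\sqrt{n\kappa_F},\ n^{4/5}\kappa_G^{2/5}\big\}
\]
up to logarithmic factors, for both convex and strongly convex problems. Thus smooth compositions admit the full Katyusha rate. We attain it with one sample per level and iteration, also when $F$ is a finite sum; the Katyusha method of Xu and Xu needs $n+\kappa^{2.5}$. For nonsmooth or ill-conditioned $F$ a new term $n^{4/5}\kappa_G^{2/5}$ appears, and no algorithm can avoid it. Finally, when $F$ is the maximum of $K$ coordinates, we recover the Katyusha rate up to a factor of about $\sqrt{\log K}$. This covers convex programs with many finite-sum constraints.
\end{abstract}

\section{Introduction}

The benefit of finite-sum structure is well understood for a single average of smooth convex functions. Katyusha \cite{katyusha} needs $O((n+\sqrt{n\kappa})\log\frac1\eps)$ component gradients, and this is essentially optimal \cite{ws}. Much less is known for the finite-sum compositional optimization problem (COP)
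\begin{equation}\label{P}
\min_{x\in\RR^{N_2}}H(x)\equiv F(G(x))+h(x),\qquad F=\frac1{n_1}\sum_{i=1}^{n_1}F_i,\quad G=\frac1{n_2}\sum_{j=1}^{n_2}G_j,
\end{equation}
where $F_i\colon\RR^{N_1}\to\RR$, $G_j\colon\RR^{N_2}\to\RR^{N_1}$, and $h$ is a simple convex function. Xu and Xu \cite{xuxu} brought Katyusha momentum to \eqref{P} and obtained the complexity $O((n_1+n_2+\kappa^{2.5})\log\frac1\eps)$. They left open whether this can be improved and what the lower bound is.

We answer both questions for COPs that are convex by the composition rule. The typical case is that $F$ is convex, the coordinates of each $G_j$ are convex, and $F$ is nondecreasing in every coordinate where some $G_j$ is not affine. This is the compositional form of Katyusha's hypothesis that each summand is convex. Two examples show why the outer function should be allowed to be nonsmooth.

\medskip\noindent\textbf{Example I: risk-averse learning.}
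Let $G_j(x)$ list $K$ convex losses of the model $x$ on the $j$-th data point. Minimizing the worst of the $K$ empirical risks, or the mean of the worst few, is a COP with a convex, nondecreasing and nonsmooth $F$.

\medskip\noindent\textbf{Example II: finite-sum constraints.}
Consider, as in \cite{xuxu}, the convex program
\begin{equation}\label{CP}
\min_x\ g_0(x)+h(x)\quad\text{s.t.}\quad g_a(x)\le0,\ a=1,\dots,K,\qquad\text{where } g_a=\frac1n\sum_{j=1}^ng_{ja}.
\end{equation}
An exact penalty gives the outer function $F(u_0,u)=u_0+\varrho\|u_+\|$. Smoothing it gives a smoothness constant that grows with the required accuracy.

\subsection{Related Work}

Here we discuss strongly convex problems and omit logarithms. We write $n=n_1+n_2$ and $\kappa=\kappa_F+\kappa_G$, with $\kappa_F,\kappa_G$ defined in Section~\ref{sec:alg}.

\medskip\noindent\textbf{Methods that assume only convexity of $F\circ G$.}
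The bound $n+\kappa^3$ of \cite{lian,huo} was lowered to $n+\kappa^{2.5}$ in \cite{xuxu}, and a recursive estimator gives $n+\sqrt n\kappa$ \cite{civr}. Wrapping such a method in Catalyst \cite{catalyst} leads to $n+n^{3/4}\sqrt\kappa$. This class is larger than ours. With $F(u)=u$ it contains convex sums of nonconvex functions, for which $n+n^{3/4}\sqrt\kappa$ is optimal among linear-span methods under average smoothness \cite{zhougu}. So one should not expect the Katyusha rate without an assumption on the components.

\medskip\noindent\textbf{Methods that use the composition rule.}
Deterministic accelerated prox-linear methods need $n\sqrt{\kappa_G}$ inner evaluations even for nonsmooth $F$; see \cite{doikov,acgd}. For $n_1=1$, Devraj and Chen \cite{devraj} obtain $n+\kappa_F+\kappa_G^2$ from a saddle-point formulation, imposing the rule only on the average $G$. Substituting our constants into the finite-sum minimax rate of \cite{jst} gives $n+\sqrt{n\kappa_F}+\sqrt n\,\kappa_G$. Variance-reduced methods for \eqref{CP} and related saddle problems are studied in \cite{levelset,hamedani,huang,boob}. When $K=O(1)$, dual cutting planes reduce a constrained problem to a few unconstrained ones \cite{fewcon}. We know of no earlier method with the rate $\sqrt{n\kappa_G}$ for a general nonlinear $F$, and of no earlier lower bound above $n+\sqrt{n\kappa_G}$ in terms of $\kappa_G$ for this class. Table~\ref{tab} compares the results.

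\begin{table}[h]
\caption{Complexity for strongly convex COPs, without logarithms. Rows that allow nonsmooth $F$ count inner evaluations only.}\label{tab}
\centering\small\smallskip
\begin{tabular}{|l|c|c|c|}\hline
Result & convexity assumed & nonsmooth $F$ & complexity\\\hline
SoCK \cite{xuxu} & $F\circ G$ & no & $n+\kappa^{2.5}$\\
CIVR \cite{civr} with Catalyst & $F\circ G$ & no & $n+n^{3/4}\sqrt\kappa$\\
SVRPDA \cite{devraj}, $n_1=1$ & rule for $G$ & no & $n+\kappa_F+\kappa_G^2$\\
Prox-linear \cite{doikov,acgd} & rule for $G$ & yes & $n\sqrt{\kappa_G}$\\\hline
Theorem~\ref{thm:I} & rule for each $G_j$ & no & $n+\sqrt{n\kappa}$\\
Theorem~\ref{thm:II} & rule for each $G_j$ & yes & $n+\sqrt{n\kappa_G}+n^{4/5}\kappa_G^{2/5}$\\
Theorem~\ref{thm:lower} (lower bound) & rule for each $G_j$ & both & the smaller of the last two\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
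\item First, we solve smooth COPs with $O((n+\sqrt{n\kappa})\log\frac1\eps)$ evaluations at the two levels together. An iteration uses one sample from each level and one proximal mapping of $h$, whereas \cite{xuxu} uses mini-batches of order $\kappa^2$.

\item Second, we give a method whose inner complexity $n+\sqrt{n\kappa_G}+n^{4/5}\kappa_G^{2/5}$ does not depend on the smoothness of $F$, the size of the Jacobians, or the dimensions.

\item Third, we show that the better of these two methods is optimal up to logarithms among all randomized algorithms, for all $n,\kappa_F,\kappa_G$. For nonsmooth $F$, the new term dominates exactly when $\sqrt n<\kappa_G<n^3$. At $\kappa_G=n$, for instance, a plain finite sum needs $\widetilde O(1)$ passes over the data, while a composition needs $\widetilde\Theta(n^{1/5})$.

\item Fourth, we solve \eqref{CP} with $\widetilde O(n+\sqrt{n/\eps})$ inner evaluations. For a given $\ell_1$ bound on the multipliers, the dependence on $K$ is logarithmic.
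\end{itemize}

\subsection{Notation and organization}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[n]=\{1,\dots,n\}$. A map is $L$-smooth if its gradient or Jacobian is $L$-Lipschitz. We write $x^*$ for a minimizer of $H$ and $H^*=H(x^*)$. The symbols $\widetilde O,\widetilde\Theta$ hide logarithms.

\begin{defn}
A random point $x$ is a stochastic $\eps$-solution if $\EE[H(x)-H^*]\le\eps$.
\end{defn}

\begin{defn}
An inner query $(j,x)$, with $x\in\dom h$, returns $G_j(x)$ and $\nabla G_j(x)$. An outer query $(i,u)$ returns $\nabla F_i(u)$. When only inner queries are counted, $F$ and $h$ are known to the algorithm.
\end{defn}

We use two standard facts. Put $V_\phi(x,x')=\phi(x)-\phi(x')-\ip{\nabla\phi(x')}{x-x'}$. If $\phi$ is convex and $L$-smooth on the whole space, then
\begin{equation}\label{coco}
\|\nabla\phi(x)-\nabla\phi(x')\|^2\le2L\,V_\phi(x,x').
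\end{equation}
If $F$ is convex and $B_F$-Lipschitz, its Moreau envelope $F^{[L]}(u)=\min_{u'}\{F(u')+\frac L2\|u-u'\|^2\}$ is convex and $L$-smooth, every gradient of it is a subgradient of $F$ at some point, and
\begin{equation}\label{moreau}
F-\frac{B_F^2}{2L}\le F^{[L]}\le F.
\end{equation}

Section~\ref{sec:alg} presents the algorithm and the main theorem. Section~\ref{sec:pre} proves the lemmas shared by the two options of the algorithm, which are analyzed in Sections~\ref{sec:I} and~\ref{sec:II}. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:max} treats \eqref{CP}, and Section~\ref{sec:end} concludes.

\section{The algorithm, the main result, and a proof sketch}\label{sec:alg}

\begin{assump}\label{A1}
The function $F$ is convex, and $h$ is proper, closed and convex. For every $j$ and every $y\in Y:=\bigcup_u\partial F(u)$, the function $\ip{y}{G_j(\cdot)}$ is convex.
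\end{assump}

\begin{assump}\label{A2}
The function $F$ is $B_F$-Lipschitz and $L_F$-smooth. Each $G_j$ is $B_G$-Lipschitz and $L_G$-smooth. All four constants are positive, and $L_F$ and $B_G$ may be infinite. We put $\ell_F=L_FB_G^2$ and $\ell_G=B_FL_G$.
\end{assump}

\begin{assump}\label{A3}
One of the following two cases holds.
\begin{itemize}
\item[\rm(SC)] The function $h$ is $\mu$-strongly convex. Then $\kappa_F:=\ell_F/\mu$ and $\kappa_G:=\ell_G/\mu$.
\item[\rm(C)] The set $\dom h$ has diameter at most $D$. Then $\kappa_F:=\ell_FD^2/\eps$ and $\kappa_G:=\ell_GD^2/\eps$.
\end{itemize}
\end{assump}

Since $F$ is the supremum of its tangents, $F\circ G$ is convex. In both cases $H$ has a minimizer. We are given $x_0\in\dom h$ and a number $\Delta\ge\max\{H(x_0)-H^*,2\eps\}$.

In case (C), we can always arrange $\Delta/\eps\le2+\kappa_G$ with $n_2$ inner queries. Indeed, the model $F(G(x_0)+\nabla G(x_0)(x-x_0))+h(x)$ lies between $H-\ell_GD^2/2$ and $H$, so we may start from its minimizer.

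\begin{thm}[main result]\label{thm:main}
Let $n=n_2\ge2$ and
\[
\mathcal C=n+\sqrt{n\kappa_G}+\min\big\{\sqrt{n\kappa_F},\ n^{4/5}\kappa_G^{2/5}\big\}.
\]
Under Assumptions~\ref{A1}--\ref{A3}, a stochastic $\eps$-solution can be found with $O(\mathcal C\log^2\frac\Delta\eps)$ inner queries. In each of the cases {\rm(SC)} and {\rm(C)}, every randomized algorithm needs $\Omega(\mathcal C/\log(n+\kappa_G))$ inner queries in the worst case.
\end{thm}

This follows from Theorem~\ref{thm:I} (with $F$ treated as a single summand), Theorem~\ref{thm:II} and Theorem~\ref{thm:lower}. The upper bounds come from restarting Algorithm~\ref{alg}, which is always applied with $L_F<\infty$.

An epoch of the algorithm has an index $A$, a snapshot $\tx$, and two anchors $\bar z$ and $\tu$. Within the epoch we use the maps
\begin{equation}\label{defP}
x(z)=\frac{A\tx+z}{A+1},\qquad P_j(z)=(A+1)G_j(x(z))-A\,G_j(\tx),\qquad P=\frac1{n_2}\sum_jP_j .
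\end{equation}
Note that $\nabla P_j(z)=\nabla G_j(x(z))$ and $x(\tx)=\tx$. Iteration $k$ has a weight $\theta_k$. With $W_k=W_{k-1}+\theta_k$, define
\[
R_k(z)=\theta_kh(z)+\frac{\beta\theta_k}2\|z-\bar z\|^2+\frac\beta2\|z-v_{k-1}\|^2,\qquad
U_k(q)=\frac{W_{k-1}w_{k-1}+\theta_kq+\theta_kT\tu}{W_k+\theta_kT}.
\]
We abbreviate $x_k=x(z_k)$ and $y_k=\nabla F(u_k)$ for $k\ge1$. All indices are drawn uniformly and independently.

\medskip\noindent\textbf{Option I (gradient step).} Set $\theta_k=1/m$, $q_k=P(\bar z)$, $u_k=U_k(q_k)$, $s_k=\tJ^\top\ty$, and
\[
z_k=\argmin_z\{\theta_k\ip{s_k}z+R_k(z)\}.
\]
Draw $i\in[n_1]$ and $j\in[n_2]$, and set
\[
p_k=q_k+P_j(z_k)-P_j(\bar z),\qquad
e_k=\nabla G_j(x_k)^\top\big(\ty+\nabla F_i(u_k)-\nabla F_i(\tu)\big)-\nabla G_j(\tx)^\top\ty .
\]

\noindent\textbf{Option II (prox-linear step).} Set $\theta_k=\big[m(1+\|v_{k-1}-\bar z\|^2/r^2)\big]^{-1}$. If this would make the weights of the epoch sum to more than one, reduce $\theta_k$ so that they sum to one. With $Q_k(z)=P(\bar z)+\bar J(v_{k-1}-\bar z)+\tJ(z-v_{k-1})$, set
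\[
z_k=\argmin_z\big\{(W_k+\theta_kT)\,F(U_k(Q_k(z)))+R_k(z)\big\},
\]
and $q_k=Q_k(z_k)$, $u_k=U_k(q_k)$, $s_k=\tJ^\top y_k$. This subproblem is strongly convex and needs no inner query. Draw $j\in[n_2]$, and set
\begin{gather*}
\rho_k=P_j(z_k)-P_j(\bar z)-\nabla P_j(\bar z)(z_k-\bar z),\\
p_k=P(\bar z)+\bar J(z_k-\bar z)+\rho_k,\qquad e_k=[\nabla G_j(x_k)-\nabla G_j(\tx)]^\top y_k .
\end{gather*}

\begin{algorithm}[h]
\caption{\textbf{Tra}cking \textbf{C}ompositional \textbf{K}atyusha (TraCK)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0\in\dom h$, integers $T,m\ge1$, $\ell>0$, and for Option II a radius $r>0$
\State $\beta\gets\ell/(mT)$;\quad $\tx,\bar z,v_0\gets x_0$;\quad $\tu,w_0\gets G(x_0)$;\quad $W_0\gets T$;\quad $k\gets0$
\For{$A=2T,2T+1,\dots,16T-1$}
\State Compute $P(\bar z)$, $\bar J\gets\nabla P(\bar z)$, $\tJ\gets\nabla G(\tx)$, $\ty\gets\nabla F(\tu)$ \Comment{full pass}
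\Repeat
\State $k\gets k+1$; compute $\theta_k,z_k,u_k,q_k,p_k,e_k$ by Option I or Option II
\State $v_k\gets z_k-\theta_ke_k/\beta$;\quad $w_k\gets u_k+\theta_k(p_k-q_k)/W_k$ \Comment{corrections}
\Until{the weights $\theta_k$ of this epoch sum to one}
\State $(\tx,\bar z,\tu)\gets\sum_k\theta_k\,(x_k,z_k,u_k)$, summed over this epoch
\EndFor
\State \Return $x^+=\tx$
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. The coupling $x(z)$ is Katyusha's negative momentum \cite{katyusha} in the form of \cite{mig}. A running estimate of the inner value appears in \cite{wfl}, and taking a dual step by evaluating a gradient at an average appears in \cite{lanzhou}. The predict-then-correct step is optimistic mirror descent; compare \cite{joulani}. Anchors of this kind are used in \cite{cjst,am}, and the remainder $\rho_k$ is the first-order correction of \cite{proxlin}. What is new is the choice of the tracked quantity, the use of separate reference points for values and gradients, and the adaptive weights.

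\medskip\noindent\textbf{Sketch of the proof.}
The method of \cite{xuxu} estimates $G$ at each query point accurately enough to control the bias in $\nabla F$. We never form such an estimate.

\emph{First}, by convexity, a running average of the values $P(z_k)$ bounds $G(\tx)$ from above in every direction $y\in Y$. Samples of $P$ are unbiased, and we take dual vectors from their running average.

\emph{Second}, the gradient noise is measured from $\tx$. Negative momentum absorbs it for every $y\in Y$.

\emph{Third}, the value noise is measured from $\bar z$, and the anchor absorbs it. In Option II this noise is quadratic in $\|z_k-\bar z\|$. The squared distances have total weighted sum $O(D^2)$ over $\Theta(T)$ epochs, so a typical one is only $D^2/T$. This gain turns the requirement $nT^4\gtrsim\kappa_G^2$ into $nT^5\gtrsim\kappa_G^2$, and the cost is $nT$. A similar amortization is used for optimal tensor methods \cite{kg}.

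\emph{Finally}, the lower bound hides a chain of length $T$ in a binary tree. Each turn of the chain is a secret shared among the $n$ components, and the outer function decodes it.

\section{Preparatory lemmas}\label{sec:pre}

In this section Assumptions~\ref{A1}--\ref{A3} hold and $L_F<\infty$. We also assume the following.
\begin{itemize}
\item For Option I, every $F_i$ is convex and $L_F$-smooth. We put $B=B_G$.
\item For Option II, $\dom h$ has diameter at most $D$ and $r^2\ge D^2/m$. We put $B=L_Gr/T$.
\end{itemize}
In both options we require
\begin{equation}\label{ell}
\ell\ge4\max\{\ell_G,\ L_FB^2\}.
\end{equation}
The points $z_k,x_k,\bar z,\tx,x(\bar z)$ all lie in $\dom h$. Let $\EE_k$ be the expectation over the samples of iteration $k$, given the past. The quantities $\theta_k,z_k,u_k,y_k,q_k,s_k$ are determined by the past, and so are the nonnegative numbers
\[
b_k=V_{\ip{y_k}{G}}(\tx,x_k),\qquad c_k=V_F(\tu,u_k),\qquad \Gamma_k=\theta_k\|z_k-\bar z\|^2+\|z_k-v_{k-1}\|^2 .
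\]

The first lemma collects the properties of the coupling.

\begin{lem}\label{lem:couple}
For every $y\in Y$ and every $z$,
\begin{equation}\label{couple}
\ip y{P(z)+\nabla P(z)(x^*-z)}\le\ip y{G(x^*)}-A\,V_{\ip yG}(\tx,x(z)).
\end{equation}
Moreover, the next snapshot $\tx'=\sum_k\theta_kx_k$ satisfies, with sums over the epoch,
\begin{equation}\label{jensen}
(A+1)\ip y{G(\tx')}\le A\ip y{G(\tx)}+\sum_k\theta_k\ip y{P(z_k)},\qquad
(A+1)h(\tx')\le Ah(\tx)+\sum_k\theta_kh(z_k).
\end{equation}
\end{lem}
\begin{proof}
Let $\phi=\ip yG$ and $x=x(z)$. Since $x-z=A(\tx-x)$, the left side of \eqref{couple} equals $\phi(x)+\ip{\nabla\phi(x)}{x^*-x}-AV_\phi(\tx,x)$. Now use the convexity of $\phi$. Both parts of \eqref{jensen} are Jensen's inequality.
\end{proof}

Next we bound the errors of the estimators.

\begin{lem}\label{lem:est}
In both options,
\begin{gather}
\EE_kp_k=P(z_k),\qquad s_k+\EE_ke_k=\nabla P(z_k)^\top y_k,\label{unbiased}\\
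\EE_k\|e_k\|^2\le\ell\,(b_k+c_k),\label{evar}\\
\theta_k^2\|p_k-q_k\|^2\le B^2\Gamma_k/m.\label{pvar}
\end{gather}
\end{lem}
\begin{proof}
The identities \eqref{unbiased} follow from the definitions and the independence of $i$ and $j$. Put $d=[\nabla G_j(x_k)-\nabla G_j(\tx)]^\top y_k$. The function $\ip{y_k}{G_j}$ is convex and $\ell_G$-smooth, so \eqref{coco} gives $\EE_k\|d\|^2\le2\ell_Gb_k$.

\emph{Option I.} Put $\widehat y=\ty+\nabla F_i(u_k)-\nabla F_i(\tu)$. Then $\EE_k\widehat y=y_k$, and $\EE_k\|\widehat y-\ty\|^2\le2L_Fc_k$ by \eqref{coco}. We have
\[
e_k=\nabla G_j(x_k)^\top(\widehat y-y_k)+d+\nabla G_j(\tx)^\top(y_k-\ty).
\]
Given $j$, the first term has mean zero and the other two are fixed. Hence
\begin{align*}
\EE_k\|e_k\|^2&\le B_G^2\EE_k\|\widehat y-y_k\|^2+2\EE_k\|d\|^2+2B_G^2\|y_k-\ty\|^2\\
&\le2\EE_k\|d\|^2+2B_G^2\EE_k\|\widehat y-\ty\|^2\le4\ell_Gb_k+4\ell_Fc_k,
\end{align*}
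which gives \eqref{evar}. Since $P_j$ is $B_G$-Lipschitz and $\theta_k=1/m$, \eqref{pvar} holds.

\emph{Option II.} Here $e_k=d$, which gives \eqref{evar}. Write $\zeta=\|z_k-\bar z\|$, $\delta=\|z_k-v_{k-1}\|$ and $\nu=\|v_{k-1}-\bar z\|$. Each $P_j$ is $L'$-smooth with $L'=L_G/(2T)$, and
\[
p_k-q_k=[\nabla P(\bar z)-\nabla P(\tx)](z_k-v_{k-1})+\rho_k .
\]
Since $\zeta^2\le\zeta\nu+D\delta$, we get
\[
\|p_k-q_k\|\le L'\big(D\delta+\tfrac12\zeta^2\big)\le L'\big(\tfrac32D\delta+\tfrac12\zeta\nu\big).
\]
The choice of $\theta_k$ ensures $\theta_kD\le D/m\le r/\sqrt m$ and $\sqrt{\theta_k}\,\nu\le r/\sqrt m$. Therefore
\[
\theta_k\|p_k-q_k\|\le\frac{L'r}{\sqrt m}\Big(\tfrac32\delta+\tfrac12\sqrt{\theta_k}\,\zeta\Big)\le\frac{2L'r}{\sqrt m}\sqrt{\Gamma_k}=B\sqrt{\Gamma_k/m}.\qedhere
\]
\end{proof}

The progress of one iteration is measured by $\Phi_k=W_kF(w_k)+\frac\beta2\|v_k-x^*\|^2$.

\begin{lem}\label{lem:step}
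At every iteration,
\begin{multline*}
\EE_k\Phi_k+\theta_k[h(z_k)-H^*]+\frac{3\beta}8\Gamma_k\\
\le\Phi_{k-1}+\theta_kT[F(\tu)-F(u_k)]+\frac{\beta\theta_k}2\big[\|\bar z-x^*\|^2-\|z_k-x^*\|^2\big].
\end{multline*}
\end{lem}
\begin{proof}
Let $\mathcal L(u)=F(u_k)+\ip{y_k}{u-u_k}$, so that $\mathcal L\le F$. By the smoothness of $F$, the bound $W_k\ge T$, \eqref{pvar} and \eqref{ell},
\[
W_kF(w_k)\le W_kF(u_k)+\theta_k\ip{y_k}{p_k-q_k}+\frac\beta8\Gamma_k .
\]
The point $u_k$ is a weighted average of $w_{k-1}$, $q_k$ and $\tu$, and $\mathcal L$ is affine. Thus
\[
(W_k+\theta_kT)F(u_k)=W_{k-1}\mathcal L(w_{k-1})+\theta_k\mathcal L(q_k)+\theta_kT\,[F(\tu)-c_k].
\]
Combining the two relations gives
\begin{equation}\label{dual}
W_kF(w_k)\le W_{k-1}F(w_{k-1})+\theta_k\mathcal L(p_k)+\theta_kT[F(\tu)-F(u_k)-c_k]+\frac\beta8\Gamma_k .
\end{equation}

In both options $z_k$ minimizes $\theta_k\ip{s_k}z+R_k(z)$. For Option II, this holds because the first term of the subproblem has gradient $\theta_ks_k$ at $z_k$. The function $R_k$ is $\beta(1+\theta_k)$-strongly convex. Comparing $z_k$ with $x^*$ and then expanding $\|v_k-x^*\|^2$, we obtain
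\begin{multline}\label{primal}
\theta_k\big[\ip{s_k+e_k}{z_k-x^*}+h(z_k)-h(x^*)\big]\le\frac\beta2\big[\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2\big]\\
+\frac{\beta\theta_k}2\big[\|\bar z-x^*\|^2-\|z_k-x^*\|^2\big]-\frac\beta2\Gamma_k+\frac{\theta_k^2}{2\beta}\|e_k\|^2 .
\end{multline}
Add \eqref{dual} and \eqref{primal}, and apply $\EE_k$. By \eqref{unbiased} and \eqref{couple},
\[
\EE_k\big[\mathcal L(p_k)-\ip{s_k+e_k}{z_k-x^*}\big]\le\mathcal L(G(x^*))-Ab_k\le F(G(x^*))-Tb_k .
\]
By \eqref{evar} and $\theta_k\le1/m$, the last term of \eqref{primal} has mean at most $\frac12\theta_kT(b_k+c_k)$. It is therefore absorbed by $-\theta_kT(b_k+c_k)$, and the claim follows.
\end{proof}

We now pass from the tracked values to the true objective.

\begin{lem}\label{lem:run}
Let $N$ be the total number of iterations of Algorithm~\ref{alg}. Then
\[
8T\,\EE[H(x^+)-H^*]+\frac\beta4\,\EE\sum_{k=1}^N\Gamma_k\le2T\,[H(x_0)-H^*]+\beta\|x_0-x^*\|^2 .
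\]
\end{lem}
\begin{proof}
The stopping time $N$ is bounded. This is clear in Option I. In Option II we have $\|v_{k-1}-\bar z\|\le D+\ell_GD/\beta$, so all weights except the last of each epoch are bounded away from zero. We may therefore sum Lemma~\ref{lem:step} over $k\le N$ and take expectations. Below, $P(z_k)$ refers to the epoch containing $k$, and $\tu^+$ is the final value of $\tu$.

Within an epoch, $\sum_k\theta_kF(u_k)$ and $\sum_k\theta_k\|z_k-x^*\|^2$ are at least the corresponding values at the next anchors, by Jensen's inequality. So the anchor terms telescope. The total weight is $14T$, and $W_N=15T$. Hence
\begin{multline}\label{sum}
\EE\Big[15TF(w_N)+TF(\tu^+)+\sum_k\theta_kh(z_k)+\frac{3\beta}8\sum_k\Gamma_k\Big]\\
\le14TH^*+2TF(G(x_0))+\beta\|x_0-x^*\|^2 .
\end{multline}
The updates give $W_kw_k=W_{k-1}w_{k-1}+\theta_kp_k+\theta_kT(\tu-u_k)$, and so
\[
15Tw_N+T\tu^+=2TG(x_0)+\sum_k\theta_kp_k .
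\]
Put $M=\sum_k\theta_k(P(z_k)-p_k)$ and $y^+=\nabla F(G(x^+))\in Y$. Inequality \eqref{jensen} holds on every sample path for all $y\in Y$. Summing it over the epochs with $y=y^+$ gives
\[
16T\ip{y^+}{G(x^+)}\le\ip{y^+}{15Tw_N+T\tu^++M},\qquad16Th(x^+)\le2Th(x_0)+\sum_k\theta_kh(z_k).
\]
Since $F$ lies above its tangent at $G(x^+)$, the first inequality implies
\[
16TF(G(x^+))\le15TF(w_N)+TF(\tu^+)+\ip{y^+}M .
\]
Together with \eqref{sum}, this yields
\begin{equation}\label{almost}
16T\,\EE[H(x^+)-H^*]+\frac{3\beta}8\EE\sum_k\Gamma_k\le2T[H(x_0)-H^*]+\beta\|x_0-x^*\|^2+\EE\ip{y^+}M .
\end{equation}

It remains to bound the last term, in which $y^+$ and $M$ are dependent. The vector $M$ is a sum of martingale differences, and $\EE_k\|p_k-P(z_k)\|^2\le\EE_k\|p_k-q_k\|^2$. Thus $\EE M=0$ and, by \eqref{pvar}, $\EE\|M\|^2\le\frac{B^2}m\EE\sum_k\Gamma_k$.

Let $y^*=\nabla F(G(x^*))$. The optimality condition for $H$ shows that $x^*$ also minimizes the convex function $\ip{y^*}G+h$. Therefore
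\[
H(x^+)-H^*\ge V_F(G(x^+),G(x^*))\ge\frac{\|y^+-y^*\|^2}{2L_F}.
\]
By Young's inequality and \eqref{ell},
\begin{align*}
\EE\ip{y^+}M=\EE\ip{y^+-y^*}M&\le\frac{4T}{L_F}\EE\|y^+-y^*\|^2+\frac{L_F}{16T}\EE\|M\|^2\\
&\le8T\,\EE[H(x^+)-H^*]+\frac\beta{64}\EE\sum_k\Gamma_k .
\end{align*}
Substituting this into \eqref{almost} completes the proof.
\end{proof}

\section{Convergence results of TraCK with the gradient step}\label{sec:I}

Here we count queries at both levels.

\begin{thm}[complexity with Option I]\label{thm:I}
Let Assumptions~\ref{A1}--\ref{A3} hold with $\ell_F<\infty$, and let every $F_i$ be convex and $L_F$-smooth. Put $n=n_1+n_2$ and $\kappa=\kappa_F+\kappa_G$. Restarting Algorithm~\ref{alg} with Option I gives a stochastic $\eps$-solution. The total number of inner queries, outer queries and proximal mappings of $h$ is
\[
O\Big((n+\sqrt{n\kappa})\log\frac\Delta\eps\Big)\ \text{ in case \rm(SC)},\qquad
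O\Big(n\log\frac\Delta\eps+\sqrt{n\kappa}\Big)\ \text{ in case \rm(C)}.
\]
\end{thm}
\begin{proof}
Take $m=n$ and $\ell=4\max\{\ell_F,\ell_G\}$. One run costs $O(nT)$, and Lemma~\ref{lem:run} gives
\[
\EE[H(x^+)-H^*]\le\frac14[H(x_0)-H^*]+\frac{\ell}{8nT^2}\|x_0-x^*\|^2 .
\]
Make $\lceil\log_2(\Delta/\eps)\rceil$ runs, indexed by $t=0,1,\dots$, each starting at the previous output. Put $\Delta_t=2^{-t}\Delta$.

In case (SC), take $T=\lceil\sqrt{\ell/(n\mu)}\,\rceil$ and use $\|x-x^*\|^2\le\frac2\mu[H(x)-H^*]$. In case (C), take $T=\lceil\sqrt{\ell D^2/(n\Delta_t)}\,\rceil$ in run $t$. In either case, induction shows that the expected gap after run $t$ is at most $\Delta_{t+1}$. Summing the costs gives the result.
\end{proof}

\begin{rmk}
This proof uses $B_F$ and $L_G$ only to bound the smoothness of $\ip y{G_j}$ for $y\in Y$. If the $G_j$ are affine, it therefore applies with $\ell_G=0$ and no Lipschitz bound on $F$. This covers the mean-variance problem with linear losses tested in \cite{xuxu}.
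\end{rmk}

\section{Convergence results of TraCK with the prox-linear step}\label{sec:II}

From now on we count inner queries and write $n=n_2$. In this section $L_F$ and $B_G$ may be infinite. We first show how to halve the gap.

\begin{lem}\label{lem:half}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\dom h$ have diameter at most $D$. Let $x_0$ be a random point with $\EE[H(x_0)-H^*]\le\bar\Delta$. Put $\chi=\ell_GD^2/\bar\Delta$ and
\[
T=\Big\lceil3\max\big\{(\chi/n)^{1/2},\,(\chi^2/n)^{1/5}\big\}\Big\rceil,\quad m=n,\quad r^2=\frac{D^2}{\min\{T,n\}},\quad\ell=\frac{nT^2\bar\Delta}{D^2}.
\]
Run Option II with $F$ replaced by $F^{[\widehat L]}$, where $\widehat L=5B_F^2/\bar\Delta$. Then $\EE[H(x^+)-H^*]\le\bar\Delta/2$ and $\EE N\le54nT$.
\end{lem}
\begin{proof}
The smoothed objective $\widehat H$ satisfies the assumptions of Section~\ref{sec:pre}. By \eqref{moreau}, $H-\bar\Delta/10\le\widehat H\le H$. With $B=L_Gr/T$, condition \eqref{ell} reads
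\[
nT^2\ge4\chi\qquad\text{and}\qquad nT^4\min\{T,n\}\ge20\chi^2 .
\]
Both hold by the choice of $T$.

We have $\beta=T\bar\Delta/D^2$. Apply Lemma~\ref{lem:run} to $\widehat H$, given $x_0$. Its right side has mean at most $2.2\,T\bar\Delta+T\bar\Delta$. Hence
\[
\EE[\widehat H(x^+)-\min\widehat H]\le0.4\,\bar\Delta,\qquad\EE\sum_k\Gamma_k\le13D^2 .
\]
The first bound gives $\EE[H(x^+)-H^*]\le\bar\Delta/2$.

Every iteration other than the last of its epoch satisfies
\[
1=n\theta_k+\frac n{r^2}\,\theta_k\|v_{k-1}-\bar z\|^2\le n\theta_k+\frac{2n}{r^2}\Gamma_k .
\]
There are $14T$ epochs, so $\EE N\le14T+14nT+26nD^2/r^2\le54nT$.
\end{proof}

\begin{thm}[complexity with Option II]\label{thm:II}
Under Assumptions~\ref{A1}--\ref{A3}, a stochastic $\eps$-solution can be found with at most
\[
O\Big(\big(n+\sqrt{n\kappa_G}+n^{4/5}\kappa_G^{2/5}\big)\log^2\frac\Delta\eps\Big)
\]
inner queries. In case {\rm(C)}, one can also be found with an expected number of inner queries
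\[
O\Big(n\log\frac\Delta\eps+\sqrt{n\kappa_G}+n^{4/5}\kappa_G^{2/5}\Big).
\]
\end{thm}
\begin{proof}
A run in Lemma~\ref{lem:half} makes $O(N+nT)$ queries, and $nT=O(n+\sqrt{n\chi}+n^{4/5}\chi^{2/5})$. Applying the lemma successively with $\bar\Delta=2^{-t}\Delta$, as long as $\bar\Delta>\eps$, proves the second claim.

For the first claim, use stages $t=0,\dots,S-1$, with $\Delta_t=(3/4)^t\Delta$ and $S=\lceil\log_{4/3}(2\Delta/\eps)\rceil$. Suppose that the current point has gap at most $\Delta_t$, and take $\bar\Delta=\Delta_t$. In case (C), $\chi\le2\kappa_G$. In case (SC), add to $h$, for this stage only, the indicator of the ball of radius $\sqrt{2\Delta_t/\mu}$ around the current point. This ball contains $x^*$, and $\chi=8\kappa_G$.

Abort a run if it exceeds $324nT$ iterations. By Markov's inequality, a run finishes with gap at most $\Delta_{t+1}$ with probability at least $1-\frac16-\frac23=\frac16$. Make $O(\log(\Delta/\eps))$ independent runs, so that all fail with probability at most $\eps/(2S\Delta)$. Keep the best among their outputs and the current point; evaluating $H$ costs $n$ queries.

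The final gap is always at most $\Delta$. It is at most $\eps/2$ except with probability $\eps/(2\Delta)$, so its mean is at most $\eps$.
\end{proof}

\section{A matching lower complexity bound}\label{sec:lower}

The algorithm may be randomized, knows $F$ and $h$, and may perform any computation between queries. No linear-span condition is imposed.

\begin{thm}[lower bound]\label{thm:lower}
Let $n\ge2$, let $\ell_G,D,\eps>0$, and let $\ell_F\in(0,\infty]$. Consider the instances that satisfy Assumptions~\ref{A1} and~\ref{A2} with $L_FB_G^2\le\ell_F$ and $B_FL_G\le\ell_G$, and in which $h$ equals $\frac\mu2\|x\|^2$ on $\{\|x\|\le D/2\}$ and $+\infty$ elsewhere, with $\mu=\eps/D^2$. If an algorithm finds a stochastic $\eps$-solution of every such instance with at most $N$ inner queries, then
\[
N=\Omega\bigg(n+\sqrt{n\kappa_G}+\frac{\min\{\sqrt{n\kappa_F},\ n^{4/5}\kappa_G^{2/5}\}}{\log(n+\kappa_G)}\bigg).
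\]
\end{thm}

These instances belong to both cases of Assumption~\ref{A3}, with the same condition numbers. The first two terms will come from \cite{ws}. For the third we use a chain whose links are flat near zero, as in \cite{ws}, together with Shamir's secret sharing \cite{shamir}.

\medskip\noindent\textbf{The tree.}
Let $n\ge8$, and let $T\ge2$ be even. Take the complete binary tree of depth $T$, and label the two edges below each internal node by $0$ and $1$. The variable $x$ has a coordinate $x_a$ for each node $a$ of depth $1,\dots,T-1$. By convention, $x_a=2T$ at the root and $x_a=0$ at the leaves. For an edge $e$ from $a$ to its child $b$, put $\delta_e(x)=x_a-x_b$. Define
\[
\phi(t)=\int_0^t\min\{(s-1)_+,2\}\,ds .
\]
This function is convex, nondecreasing, $2$-Lipschitz and $1$-smooth. It vanishes on $(-\infty,1]$, and $\phi(2)=\frac12$, $\phi(3)=2$.

\medskip\noindent\textbf{The secrets.}
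Fix a prime $p>n$, regard $[n]$ as a set of nonzero elements of $\mathbb F_p$, and put $d=\lfloor n/8\rfloor$. Independently for each internal node $a$, draw a polynomial $\pi_a$ over $\mathbb F_p$ of degree at most $d$. Its constant term is uniform in $\{0,1\}$, and its other coefficients are independent and uniform. Given $\pi_a(0)$, the values of $\pi_a$ at any $d$ points of $[n]$ are independent and uniform.

The \emph{planted path} $a_0,\dots,a_T$ starts at the root and leaves $a_k$ by the edge labelled $\pi_{a_k}(0)$.

\medskip\noindent\textbf{The functions.}
The coordinates of $\RR^{N_1}$ are indexed by triples $(e,j,s)$, where $e$ is an edge, $j\in[n]$ and $s\in\mathbb F_p$. For each edge $e$ with upper end $a$, set
\[
[G_j(x)]_{(e,\,j,\,\pi_a(j))}=\phi(\delta_e(x)).
\]
All other coordinates of $G_j$ are zero. Define
\[
F_0(u)=\max\ \sum_{k=1}^T\sum_{j=1}^nu_{(e_k,\,j,\,\sigma_k(j))}.
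\]
The maximum is over all root-to-leaf paths $e_1,\dots,e_T$ and all polynomials $\sigma_k$ of degree at most $d$ such that $\sigma_k(0)$ is the label of $e_k$. Take $F=F_0^{[4n]}$, $D=4T^{3/2}$, $\eps=T/8$, and $h$ as in the theorem. Neither $F$ nor $h$ depends on the secrets.

\begin{lem}\label{lem:const}
This instance satisfies Assumptions~\ref{A1} and~\ref{A2}, with $\kappa_G\le512\sqrt n\,T^{5/2}$ and $\kappa_F\le12288\,nT^2$.
\end{lem}
\begin{proof}
The function $F_0$ is a maximum of linear forms whose coefficients are nonnegative and have norm $\sqrt{nT}$. So $F$ is convex and nondecreasing, with $B_F=\sqrt{nT}$ and $L_F=4n$. All coordinates of $G_j$ are convex, which gives Assumption~\ref{A1}.

Up to zero rows, $\nabla G_j(x)=\operatorname{diag}(\phi'(\delta_e(x)))\,E$, where $E$ is a submatrix of the signed incidence matrix of the tree. All degrees are at most $3$, so $\|E\|^2\le6$. Each $\delta_e$ is $\sqrt2$-Lipschitz. Thus we may take $B_G^2=24$ and $L_G=4$. Finally, $D^2/\eps=128T^2$.
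\end{proof}

Say that $x\in\dom h$ \emph{marks} an internal node $a$ if $|x_a|>\frac12$, or if $|x_b|>\frac12$ for a child $b$ of $a$. Since $\|x\|^2\le4T^3$, a point marks at most $32T^3+1\le33T^3$ nodes. If $a$ is unmarked, then $\phi$ and $\phi'$ vanish on both edges below $a$. Hence the answer to a query $(j,x)$ depends on the secrets only through the values $\pi_a(j)$ at the marked nodes.

\begin{lem}\label{lem:gap}
If $x\in\dom h$ does not mark $a_{T/2}$, then $H(x)-H^*>T/4$.
\end{lem}
\begin{proof}
Two distinct polynomials of degree at most $d$ agree at no more than $d\le n/8$ points. Therefore
\[
F_0(G(x))=\max_{\text{paths}}\ \sum_{k=1}^T\omega_{e_k}\phi(\delta_{e_k}(x)).
\]
Here $\omega_e=1$ if $e$ is the edge labelled $\pi_a(0)$ below its upper end $a$, and $0\le\omega_e\le\frac18$ otherwise.

Let $x^\circ$ equal $2(T-k)$ at $a_k$ and zero off the planted path. It is feasible, since $\|x^\circ\|^2\le\frac43T^3$. At $x^\circ$ the planted path has value $T\phi(2)=T/2$. A path that leaves the planted path at $a_k$ has value at most
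\[
\frac k2+\frac18\phi(2(T-k))\le\frac k2+\frac{T-k}2=\frac T2 .
\]
Since $0\le h\le\eps/8$ on its domain, $H^*\le T/2+T/64$.

If $x$ does not mark $a_{T/2}$, the first $T/2$ planted edges have average increment at least $4-1/T\ge3$. By Jensen's inequality, $F_0(G(x))\ge\frac T2\phi(3)=T$. By \eqref{moreau}, $H(x)\ge7T/8$, and the claim follows.
\end{proof}

The next lemma shows that $d$ queries advance only logarithmically far along the planted path.

\begin{lem}\label{lem:chase}
Let $\Lambda=\lceil\log_2(66nT^4)\rceil$ and $R=\lfloor T/(2\Lambda)\rfloor$. For any algorithm, with probability at least $\frac12$, none of the first $Rd$ queries marks $a_{T/2}$.
\end{lem}
\begin{proof}
Fix the internal randomness of the algorithm, and split the queries into $R$ rounds of $d$ queries. Let $\mathcal T_k$ be the subtree rooted at $a_{k\Lambda}$. Let $\mathcal E_k$ be the event that the first $k$ rounds mark no node of $\mathcal T_k$. The event $\mathcal E_0$ always holds.

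For $k<R$, condition on $a_{k\Lambda}$ and on all polynomials outside $\mathcal T_k$. The node $a_{k\Lambda}$ is determined by the polynomials of its proper ancestors, so the polynomials inside $\mathcal T_k$ keep their original distribution. The conditioning also determines whether $\mathcal E_k$ holds, because the answers do not depend on the inside polynomials until a node of $\mathcal T_k$ is marked.

Suppose that $\mathcal E_k$ holds. In round $k+1$, reveal $\pi_a(j)$ whenever a query $(j,x)$ marks $a\in\mathcal T_k$. At most $d$ values of each polynomial are revealed. So each new value is uniform, given the earlier values and all constant terms in $\mathcal T_k$. It follows that the queries of this round are independent of those constant terms.

These queries mark at most $33dT^3$ nodes. They therefore mark a node in at most $33dT^3$ of the $2^\Lambda$ subtrees rooted $\Lambda$ levels below $a_{k\Lambda}$. The subtree $\mathcal T_{k+1}$ is uniform among these and independent of the queries. Hence
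\[
\Pr(\mathcal E_k\setminus\mathcal E_{k+1})\le33dT^32^{-\Lambda}\le\frac1{2T}.
\]
Summing over $k<R$ gives $\Pr(\mathcal E_R)\ge\frac12$. Finally, $a_{T/2}\in\mathcal T_R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~7 of \cite{ws} states the following for all $n\ge2$ and $\gamma,D,\eps'>0$. A randomized algorithm that minimizes every average of $n$ convex $\gamma$-smooth functions over a ball of diameter $D$ to expected error below $\eps'$ needs $\Omega(n+\sqrt{n\gamma D^2/\eps'})$ value and gradient queries.

The hard functions there are convex and smooth on the whole space. Infimal convolution with a large multiple of $\|\cdot\|$ makes them Lipschitz, keeps them convex and $\gamma$-smooth, and does not change them on the ball. Use them as the $G_j$, with $\gamma=\ell_G$, $\eps'=2\eps$ and $F(u)=u$, so that $L_F$ can be taken arbitrarily small. Since $0\le h\le\eps/8$ on the ball, we get
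\begin{equation}\label{wsbound}
N=\Omega(n+\sqrt{n\kappa_G}).
\end{equation}

Now put
\[
\tau=\min\Big\{\Big(\frac{\kappa_G}{512\sqrt n}\Big)^{2/5},\ \Big(\frac{\kappa_F}{12288\,n}\Big)^{1/2}\Big\},
\]
so that $n\tau=\Theta(\min\{\sqrt{n\kappa_F},n^{4/5}\kappa_G^{2/5}\})$. If $\tau<2$ or $n<8$, the theorem follows from \eqref{wsbound}.

Otherwise, let $T$ be the largest even integer not exceeding $\tau$. Rescaling the variable and the objective takes the tree instance to the prescribed $D$ and $\eps$, and leaves its condition numbers unchanged. By Lemma~\ref{lem:const}, the rescaled instance is admissible.

Suppose that $N<Rd$, and count the output as one more query. By Lemmas~\ref{lem:gap} and~\ref{lem:chase}, the gap exceeds $2\eps$ with probability at least $\frac12$. So the expected gap exceeds $\eps$ for some choice of the secrets, a contradiction. Hence $N\ge Rd$, which gives $N+n=\Omega(n\tau/\Lambda)$. Since $\Lambda=O(\log(n+\kappa_G))$, combining this with \eqref{wsbound} proves the theorem.
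\end{proof}

\section{Treating many finite-sum constraints}\label{sec:max}

We now take $F(u)=\max_{a\in[K]}u_a$. Its subgradients lie in the simplex, and exponential weights remove the term $n^{4/5}\kappa_G^{2/5}$. We subtract a bound on the variance from each payoff, in the spirit of second-order corrections in online learning \cite{steinhardt}. Here the negative momentum pays for this correction.

\begin{thm}[maximum of finite sums]\label{thm:max}
Let $F(u)=\max_{a\in[K]}u_a$, let each coordinate $g_{ja}$ of each $G_j$ be convex and $L$-smooth, and let $h$ be proper, closed and convex. For $\delta\in(0,1)$, put $S=\lceil\log_2(\Delta/\eps)\rceil$ and $\lambda=\log((K+1)S/\delta)$. With probability at least $1-\delta$, a point with gap at most $\eps$ is found using
\[
O\big((n+\sqrt{n\lambda L/\mu})\,S\big)\ \text{ inner queries in case \rm(SC)},\qquad
O\big(nS+\sqrt{n\lambda LD^2/\eps}\big)\ \text{ in case \rm(C)}.
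\]
\end{thm}
\begin{proof}
\emph{The method.} We describe one run on a domain of diameter at most $D$. For an integer $T\ge1$, put
\[
\eta=\frac{nT}{16LD^2},\qquad\beta=\frac1{\eta D^2},\qquad\Psi(w)=\frac1\eta\log\sum_{a=1}^Ke^{\eta w_a}.
\]
Start from $\tx=v_0=x_0$ and $w_0=TG(x_0)$. Run epochs $A=T,\dots,4T-1$ of $n$ iterations each, using the maps \eqref{defP}. Let $\tJ=\nabla G(\tx)$ and $Q(z)=\frac1n[G(\tx)+\tJ(z-\tx)]$. Iteration $k$ computes
\[
z_k=\argmin_z\Big\{\Psi(w_{k-1}+Q(z))+\frac{h(z)}n+\frac\beta2\|z-v_{k-1}\|^2\Big\},\qquad y_k=\nabla\Psi(w_{k-1}+Q(z_k)),
\]
and $x_k=x(z_k)$. It then draws $j$ and forms
\[
\Xi_k=\nabla G_j(x_k)-\nabla G_j(\tx),\qquad \widehat b_k=\big(V_{g_{ja}}(\tx,x_k)\big)_{a\in[K]},\qquad
\xi_k(z,\gamma)=\frac{\Xi_k(z-\tx)-(1+\gamma)\widehat b_k}n .
\]
The updates are
\[
w_k=w_{k-1}+Q(z_k)+\xi_k(z_k,T/2),\qquad v_k=z_k-\frac{\Xi_k^\top y_k}{n\beta}.
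\]
The next snapshot is the mean of the $x_k$ over the epoch, and the output $x^+$ is the last snapshot.

\emph{The noise.} Put $\bar b_k=\EE_k\widehat b_k$. Direct substitution gives
\begin{equation}\label{mean}
n\,[Q(z)+\EE_k\xi_k(z,\gamma)]=G(x_k)+\nabla G(x_k)(z-x_k)-\gamma\bar b_k .
\end{equation}
The right side equals $P(z_k)+(A-\gamma)\bar b_k$ at $z=z_k$. At $z=x^*$, it is at most $G(x^*)-\gamma\bar b_k$ in every coordinate.

Let $d_a$ be row $a$ of $\Xi_k$. Then $\|d_a\|\le LD/T$, and $\|d_a\|^2\le2L\widehat b_{k,a}$ by \eqref{coco}. Convexity gives $0\le(A+1)\widehat b_{k,a}\le\ip{d_a}{z_k-\tx}$. So for $0\le\gamma\le A$ we have $(1+\gamma)\widehat b_{k,a}=\ip{d_a}{z'-\tx}$ for some $z'$ on the segment from $\tx$ to $z_k$. For $z\in\dom h$ it follows that $|\xi_k(z,\gamma)_a|\le\|d_a\|D/n$, and thus
\begin{equation}\label{local}
|\eta\,\xi_k(z,\gamma)_a|\le1,\qquad\eta\,\xi_k(z,\gamma)_a^2\le\frac T{8n}\widehat b_{k,a}.
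\end{equation}
Since $e^t\le1+t+t^2$ for $|t|\le1$, every random variable $X$ with $|\eta X|\le1$ satisfies
\begin{equation}\label{mgf}
\eta^{-1}\log\EE e^{\eta X}\le\EE X+\eta\,\EE X^2 .
\end{equation}

\emph{One iteration.} Use the convexity of $\Psi$, and apply \eqref{mgf} to the distribution $y_k$ on $[K]$. By \eqref{local},
\[
\Psi(w_k)\le\Psi(w_{k-1})+\ip{y_k}{Q(z_k)+\xi_k(z_k,T/2)}+\frac T{8n}\ip{y_k}{\widehat b_k}.
\]
Jensen's inequality gives $\|\Xi_k^\top y_k\|^2\le2L\ip{y_k}{\widehat b_k}$. The argument for \eqref{primal}, now without an anchor, then yields
\[
\frac{\ip{y_k}{(\tJ+\Xi_k)(z_k-x^*)}+h(z_k)-h(x^*)}n\le\frac\beta2\big[\|v_{k-1}-x^*\|^2-\|v_k-x^*\|^2\big]+\frac T{16n}\ip{y_k}{\widehat b_k}.
\]
Put $\Phi_k=\Psi(w_k)+\frac\beta2\|v_k-x^*\|^2$, and add the two inequalities:
\[
X_{k,0}:=\Phi_k-\Phi_{k-1}+\frac{h(z_k)-H^*}n\le\ip{y_k}{Q(x^*)+\xi_k(x^*,T/4)}-\frac{F(G(x^*))}n .
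\]
By \eqref{mean}, \eqref{local}, \eqref{mgf} and Jensen's inequality,
\[
\eta^{-1}\log\EE_ke^{\eta X_{k,0}}\le\Big(\frac T{8n}-\frac T{4n}\Big)\ip{y_k}{\bar b_k}\le0 .
\]
For $a\in[K]$, write $\xi=\xi_k(z_k,T/2)_a$. By \eqref{mean},
\[
X_{k,a}:=\frac{P(z_k)_a}n-(w_k-w_{k-1})_a=\EE_k\xi-\xi-\frac{A-T/2}n\,\bar b_{k,a}.
\]
Applying \eqref{mgf} to $-\xi$ shows that $\EE_ke^{\eta X_{k,a}}\le1$ as well.

\emph{One run.} By Markov's inequality and a union bound, with probability at least $1-\delta/S$ we have $\sum_kX_{k,a}\le\lambda/\eta$ for all $a=0,\dots,K$. Let $N=3nT$. On this event, \eqref{jensen} gives
\[
4TH(x^+)\le\Psi(w_N)+\frac\lambda\eta+Th(x_0)+\frac1n\sum_kh(z_k)\le\Phi_0+Th(x_0)+3TH^*+\frac{2\lambda}\eta .
\]
Moreover, $\Phi_0\le TF(G(x_0))+(\log K+\frac12)/\eta$. Hence
\[
H(x^+)-H^*\le\frac14[H(x_0)-H^*]+\frac{16\lambda LD^2}{nT^2}.
\]

\emph{Restarts.} In run $t=0,\dots,S-1$, put $\Delta_t=2^{-t}\Delta$ and $T=\lceil8\sqrt{\lambda LD^2/(n\Delta_t)}\,\rceil$. The run halves the bound $\Delta_t$ on the gap at cost $O(nT)$. In case (SC), restrict it to the ball of radius $\sqrt{2\Delta_t/\mu}$ around its starting point, so that $D^2=8\Delta_t/\mu$. Summing the costs and the failure probabilities completes the proof.
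\end{proof}

\begin{cor}[finite-sum constraints]
In \eqref{CP}, let all $g_{ja}$ be convex and $L$-smooth, and let $\dom h$ have diameter at most $D$. Suppose that there is a primal-dual solution $(x^*,y^*)$, and let $\varrho\ge\|y^*\|_1+1$. With probability at least $1-\delta$, a point whose objective error and largest constraint violation are at most $\eps$ is found with
\[
O\Big(nS+\sqrt{n\varrho LD^2\eps^{-1}\log(2KS/\delta)}\Big)
\]
inner queries, where $S=\lceil\log_2(2+\varrho LD^2/\eps)\rceil$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:max} to $H=\max\{g_0,\,g_0+\varrho g_1,\dots,g_0+\varrho g_K\}+h$, whose components are $2\varrho L$-smooth. Minimizing the linearized model once gives a starting gap of at most $\varrho LD^2$.

Put $v(x)=\max_{a\in[K]}(g_a(x))_+$, and let $E(x)=(g_0+h)(x)-(g_0+h)(x^*)$. The output satisfies $E(x)+\varrho v(x)\le\eps$. The saddle-point property gives $E(x)\ge-\|y^*\|_1v(x)$. So $E(x)\le\eps$ and $v(x)\le\eps$.
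\end{proof}

\section{Conclusions}\label{sec:end}

For finite-sum COPs that are convex by the composition rule, the inner query complexity is $n+\sqrt{n\kappa_G}+\min\{\sqrt{n\kappa_F},n^{4/5}\kappa_G^{2/5}\}$ up to logarithms. The bias of compositional gradient estimates therefore does not prevent full Katyusha acceleration. A nonsmooth outer function does have a polynomial cost in general, which becomes logarithmic for a maximum of finite sums.

The results have three limits. They do not cover problems in which only $F\circ G$ is known to be convex. Sections~\ref{sec:II} and~\ref{sec:max} solve prox-linear subproblems exactly and do not count that work. The lower bound assumes that queries lie in $\dom h$, and its dimension is exponential in the length of the chain. It is open whether the term $n^{4/5}\kappa_G^{2/5}$ persists in polynomial dimension.

\begin{thebibliography}{99}\small
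\bibitem{am} A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.
\bibitem{cjst} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. NeurIPS, 2019.
\bibitem{devraj} A. M. Devraj and J. Chen. Stochastic variance reduced primal dual algorithms for empirical composition optimization. NeurIPS, 2019.
\bibitem{doikov} N. Doikov and Y. Nesterov. High-order optimization methods for fully composite problems. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{boob} Y. Gharehmohammadlou and D. Boob. Variance-reduced first-order methods for finite-sum function constrained convex optimization. arXiv:2611.00317, 2026.
\bibitem{huang} K. Huang, N. Wang, and S. Zhang. An accelerated variance reduced extra-point approach to finite-sum VI and optimization. arXiv:2211.03269, 2022.
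\bibitem{huo} Z. Huo, B. Gu, J. Liu, and H. Huang. Accelerated method for stochastic composition optimization with nonsmooth regularization. AAAI, 2018.
\bibitem{jst} Y. Jin, A. Sidford, and K. Tian. Sharper rates for separable minimax and finite sum optimization via primal-dual extragradient methods. COLT, 2022.
\bibitem{joulani} P. Joulani, A. Raj, A. Gy\"orgy, and C. Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML, 2020.
\bibitem{kg} D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{lanzhou} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{lian} X. Lian, M. Wang, and J. Liu. Finite-sum composition optimization via variance reduced gradient descent. AISTATS, 2017.
\bibitem{catalyst} H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
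\bibitem{levelset} Q. Lin, R. Ma, and T. Yang. Level-set methods for finite-sum constrained convex optimization. ICML, 2018.
\bibitem{shamir} A. Shamir. How to share a secret. \emph{Commun. ACM}, 22, 1979.
\bibitem{steinhardt} J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML, 2014.
\bibitem{wfl} M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. \emph{Math. Program.}, 161, 2017.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016. arXiv:1605.08003.
\bibitem{fewcon} Yangyang Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. \emph{SIAM J. Optim.}, 32, 2022.
\bibitem{xuxu} Yibo Xu and Yangyang Xu. Katyusha acceleration for convex finite-sum compositional optimization. arXiv:1910.11217, 2019.
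\bibitem{hamedani} E. Yazdandoost Hamedani and A. Jalilzadeh. A stochastic variance-reduced accelerated primal-dual method for finite-sum saddle-point problems. arXiv:2012.13456, 2020.
\bibitem{civr} J. Zhang and L. Xiao. A stochastic composite gradient method with incremental variance reduction. NeurIPS, 2019.
\bibitem{proxlin} J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.
\bibitem{acgd} Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807, 2022.
\bibitem{zhougu} D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.
\bibitem{mig} K. Zhou, F. Shang, and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. ICML, 2018.
\end{thebibliography}

\end{document}
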